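# Non-Wellfounded and Cyclic Proofs for First-Order LTL: A Correspondence beyond the Monodic Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon and Zenger established a correspondence between non-wellfounded and cyclic linear nested sequent proofs for propositional linear temporal logic (LTL). We extend it to a fragment of first-order LTL over expanding domains, without equality, constants or function symbols. This *hierarchical* fragment is strictly more expressive than the monodic fragment and allows any number of free variables under a temporal operator. A hierarchical sequent is valid iff it has a non-wellfounded proof iff it has a cut-free cyclic proof. Cycle recognition and unraveling are proved for the whole first-order language, the former under a tree-depth bound that is vacuous for propositional proofs. Validity of hierarchical sequents over constant domains reduces to cyclic provability from finitely many Barcan formulae. If any one of the three conditions defining the fragment is dropped, validity is no longer recursively enumerable and the correspondence fails.

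## 1 Introduction

A non-wellfounded proof is a possibly infinite derivation whose infinite branches obey a progress condition. A cyclic proof is a finite derivation in which some leaves refer back to earlier nodes. Proof-search naturally produces the former, while the latter can be stored and checked. It is therefore important to know when the two kinds of proof derive the same sequents.

Lyon and Zenger [11] study this question for propositional LTL using linear nested sequents, which are lists of Gentzen sequents, one for each time point. They show that every valid sequent has a non-wellfounded proof with the *saturation recurrence property* (SRP). They then prune such proofs to cyclic ones (*cycle recognition*) and expand cyclic proofs back into non-wellfounded ones (*unraveling*).

Their argument uses two finiteness facts: the formulae at one time point can be analyzed completely in finitely many steps, and only finitely many Gentzen sequents can occur. Both fail in the presence of quantifiers. Moreover, first-order LTL is not recursively enumerable, so no effective notion of finite proof captures all of it.

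We show that the correspondence nevertheless holds for a large first-order fragment. Its formulae, which we call *hierarchical*, have their variables arranged in a tree and satisfy three syntactic conditions (H1)–(H3). The main one is that the free variables of each temporal subformula lie on one path of the tree. Throughout, the language has no equality, constants or function symbols, and validity refers to expanding domains unless we say otherwise.

**Theorem 1.1.** *The cut-free first-order calculi of Section 3 have the following properties.*

1. *Every non-wellfounded proof with the bounded SRP (Definition 3.5) can be pruned to a cyclic proof.*
2. *Every cyclic proof can be unraveled into a non-wellfounded proof with the SRP.*
3. *For a hierarchical sequent, the following are equivalent: it is valid; it has a non-wellfounded proof; it has one with the bounded SRP; it has a cyclic proof.*
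4. *A hierarchical sequent is valid over constant domains iff it has a cyclic proof after a finite, computable set of Barcan formulae is added to its first antecedent.*
5. *For each of (H1)–(H3), the valid sentences satisfying the other two conditions are not recursively enumerable. Some of them therefore have a non-wellfounded proof but no cyclic proof.*

For propositional sequents the bounded SRP is the SRP, and our pruning returns cyclic proofs in the sense of [11]. Parts (1)–(3) thus contain the main theorems of [11] as a special case. As in that paper, the two transformations are syntactic, while the normal form is obtained by proof-search and a counter-model construction.

The main work lies in part (3). We stop the infinite first-order search at each time point once everything it would pass to the next time point maps homomorphically into what has already been passed on. The homomorphisms fix the parameters inherited from earlier time points, so an eventuality can still be followed along a branch.

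**First-Order LTL and Related Systems.** The standard recursively enumerable fragment of first-order LTL is the *monodic* fragment of Hodkinson, Wolter and Zakharyaschev [7], in which temporal subformulae have at most one free variable. It has a Hilbert axiomatization [15] and resolution calculi for constant and expanding domains [3], and there are tableaux for decidable subfragments [8]. Sequent calculi for restricted first-order classes have been studied by Pliuškevičius, e.g. [13]. We know of no earlier cut-free cyclic sequent calculus that is complete even for the monodic fragment over expanding domains. Nor do we know of an earlier proof that hierarchical validity is recursively enumerable.

Several ingredients come from elsewhere. Linear nested sequents are due to Lellmann [9]. Parameters attached to worlds appear in prefixed tableaux [4], and cycles up to substitution and weakening are standard in first-order cyclic proofs [1]. Lyon [10] recently treated cycle recognition and unraveling in nested sequents for propositional Grzegorczyk logics, lifting derivations along homomorphisms. Our unraveling combines such a lifting with the shifting of [11]. The finiteness of bounded tree-depth structures up to homomorphic equivalence is due to Nešetřil and Ossona de Mendez [12].

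Our model constructions are related to the quasimodels of [7] and their tree-shaped versions for products of modal logics [5]. Restrictions resembling (H1)–(H3) occur in ordered first-order logic [6] and in freeze LTL with tree-ordered attributes [2]. The reduction for part (5) adapts the known argument for monodic logic with equality [15].

**Outline of Paper.** Section 2 defines first-order LTL and its hierarchical fragment. Section 3 presents the calculi and proves soundness, completeness and the normal form theorem. Section 4 gives the two transformations and then proves parts (4) and (5). Section 5 lists open questions.

## 2 Logical Preliminaries: First-Order Linear Temporal Logic

Fix disjoint denumerable sets of *variables* $x,y,z,\dots$ and *parameters* $a,b,\dots$. A *term* is a variable or a parameter. Each parameter has an *age* in $\mathbb N$, and there are infinitely many parameters of each age. Formulae are given by

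$$A,B ::= P(t_1,\dots,t_r)\mid\bot\mid A\to B\mid\forall xA\mid \mathtt XA\mid A\,\mathtt U\,B,$$

where $P$ is a predicate symbol of arity $r\ge0$ and the $t_j$ are terms. The other Boolean connectives and $\exists$ are the usual abbreviations, $\mathtt FA:=\top\,\mathtt U\,A$, and $\mathtt GA:=\neg\mathtt F\neg A$. Vacuous quantifiers are omitted: if $x$ is not free in $A$, then $\forall xA$ stands for $A$.

We write $\mathrm{FV}(A)$ for the set of free variables of $A$. A formula is *closed* if this set is empty, and a *sentence* if it also has no parameters. It is *complex* if it is neither an atom nor $\bot$. It is *temporal* if its main operator is $\mathtt X$ or $\mathtt U$.

**Definition 2.1.** A *model* $M=(D_n,I_n)_{n\in\mathbb N}$ is a sequence of first-order structures with $\emptyset\ne D_0\subseteq D_1\subseteq\cdots$. It has *constant domain* if all $D_n$ are equal. Let $\alpha$ map the free variables and parameters of a formula into $D_n$. Atoms are evaluated at time $n$ by $I_n$, the Boolean clauses are classical, and:

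- $M,n,\alpha\models\forall xA$ iff $M,n,\alpha[x\mapsto e]\models A$ for all $e\in D_n$;
- $M,n,\alpha\models\mathtt XA$ iff $M,n+1,\alpha\models A$;
- $M,n,\alpha\models A\,\mathtt U\,B$ iff for some $j\ge n$ we have $M,j,\alpha\models B$ and $M,m,\alpha\models A$ whenever $n\le m<j$.

A sentence is *valid* if it holds at time $0$ in every model.

Arrange the variables in a tree with an additional root $\varepsilon$, so that every node has infinitely many children. The *path* $\hat x$ lists the nodes from $\varepsilon$ to $x$, omitting $\varepsilon$. Its length is the *depth* $|x|$. In particular, $\hat\varepsilon$ is empty. Give each predicate symbol a *shape*, a list of positive integers whose sum is its arity, with infinitely many symbols of each shape. The tree and the shapes play no role in the semantics. We take them, and the ages, to be computable.

**Definition 2.2.** A parameter-free formula is *hierarchical* if:

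- **(H1)** every atom in it has the form $P(\hat x_1,\dots,\hat x_m)$, where $(|x_1|,\dots,|x_m|)$ is the shape of $P$;
- **(H2)** in every subformula $\forall xB$, no proper descendant of $x$ is free in $B$;
- **(H3)** the free variables of each temporal subformula lie on one path.

For every subformula $B$ of a hierarchical formula, $\mathrm{FV}(B)\cup\{\varepsilon\}$ is closed under taking parents. This follows from (H1) and (H2) by induction on $B$.

**Example 2.3.** If all variables have depth $1$ and all shapes are $(1,\dots,1)$, the hierarchical formulae are exactly the monodic ones. So, up to renaming, the fragment contains all monodic sentences, and hence all of first-order logic without equality.

Now let $y$ be a child of $x$, and let $P,Q$ have shape $(2)$. The sentences

$$\forall x\,\mathtt G\,\forall y\,(P(x,y)\to\mathtt FQ(x,y))\qquad\text{and}\qquad\forall x\exists y\,\mathtt GP(x,y)$$

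are hierarchical. The first says that every request $y$ of every client $x$ is eventually answered.

The second is not equivalent to any monodic sentence. Let $M,M'$ have constant domain $\mathbb Z$, with $I_n(P)=\{(e,e+1):e\in\mathbb Z\}$ and $I'_n(P)=\{(e,e+(-1)^n):e\in\mathbb Z\}$, and all other predicates empty. The sentence holds in $M$ and fails in $M'$. Translations are automorphisms of both models, so the truth of a parameter-free formula with at most one free variable does not depend on the assignment. An induction on monodic $A$ now gives $M,n,\alpha\models A$ iff $M',n,(-1)^n\alpha\models A$.

## 3 Linear Nested Sequents

We regard a Gentzen sequent $\Gamma\vdash\Delta$ of closed formulae as a finite set of *signed formulae*: $\mathsf LA$ for $A\in\Gamma$ and $\mathsf RA$ for $A\in\Delta$. A signed formula $\mathsf L(A\,\mathtt U\,B)$ may be *in focus*, which we mark by the annotation $\mathsf f$. All other formulae are unfocused, and their annotation $\mathsf u$ is usually omitted. A superscript $-$ on a set erases annotations.

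**Definition 3.1.** A *linear nested sequent* (LNS) of length $\|\mathcal G\|=n+1$ is a list $\mathcal G=\mathcal G(0)\mathbin{/\!/}\cdots\mathbin{/\!/}\mathcal G(n)$ of Gentzen sequents, its *components*, such that:

- at most one formula of $\mathcal G$ is in focus;
- every parameter in $\mathcal G(i)$ has age at most $i$.

Let $M$ be a model and let $\alpha(a)\in D_{\mathrm{age}(a)}$ for every parameter $a$. Then $(M,\alpha)$ *falsifies* $\mathcal G$ if, for each $i$, the $\mathsf L$-formulae of $\mathcal G(i)$ are true at time $i$ and its $\mathsf R$-formulae are false at time $i$. An LNS is *valid* if nothing falsifies it.

We write $\mathrm{end}(\mathcal G)$ for the last component and call the others *interior*. For $i\ge\|\mathcal G\|$ we put $\mathcal G(i)=\emptyset$. An LNS is *focused* if it has a formula in focus, and *hierarchical* if it consists of hierarchical sentences.

A set of signed formulae is *initial* if it contains $\mathsf L\bot$, or both $\mathsf LA$ and $\mathsf RA$ for an atom $A$. An LNS is initial if one of its components is.

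The rules are listed in Figure 1 and are read bottom-up. The *principal formula* lies in component $i$ of the conclusion, and each premise is obtained by making the listed additions. An addition at $i+1$ creates that component if it does not exist. In a *preserving* instance the principal formula is kept, and in a *succinct* instance it is deleted. A principal formula in focus is always deleted. Apart from the two quantifier rules, these are the rules of [11].

| Rule | Principal formula | Only or left premise | Right premise | Condition |
|---|---|---|---|---|
| ${\to}\mathsf L$ | $\mathsf L(A\to B)$ | $i:\mathsf LB$ | $i:\mathsf RA$ | |
| ${\to}\mathsf R$ | $\mathsf R(A\to B)$ | $i:\mathsf LA,\mathsf RB$ | | |
| $\forall\mathsf L$ | $\mathsf L\forall xA$ | $i:\mathsf LA(a/x)$ | | $\mathrm{age}(a)\le i$ |
| $\forall\mathsf R$ | $\mathsf R\forall xA$ | $i:\mathsf RA(a/x)$ | | $\mathrm{age}(a)=i$, $a$ not in the conclusion |
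| $\mathtt X\mathsf L$ | $\mathsf L\mathtt XA$ | $i+1:\mathsf LA$ | | |
| $\mathtt X\mathsf R$ | $\mathsf R\mathtt XA$ | $i+1:\mathsf RA$ | | |
| $\mathtt U\mathsf L$ | $\mathsf L(A\mathtt UB)^{\mathsf a}$ | $i:\mathsf LB$ | $i:\mathsf LA$ and $i+1:\mathsf L(A\mathtt UB)^{\mathsf a}$ | $\mathsf a\in\{\mathsf u,\mathsf f\}$ |
| $\mathtt U\mathsf R$ | $\mathsf R(A\mathtt UB)$ | $i:\mathsf RA,\mathsf RB$ | $i:\mathsf RB$ and $i+1:\mathsf R(A\mathtt UB)$ | |
| $\mathsf f$ | $\mathsf L(A\mathtt UB)^{\mathsf u}$ | $i:\mathsf L(A\mathtt UB)^{\mathsf f}$ | | conclusion unfocused |
| $\mathsf u$ | $\mathsf L(A\mathtt UB)^{\mathsf f}$ | $i:\mathsf L(A\mathtt UB)^{\mathsf u}$ | | |

*Figure 1: The inference rules. All except $\mathsf f$ and $\mathsf u$ are called logical.*

**Non-Wellfounded Proofs.** A *derivation* is a finite or infinite tree built by these rules. We never continue a derivation above an initial LNS. A *progress step* goes from the conclusion to the right premise of an instance of $\mathtt U\mathsf L$ whose principal formula is in focus.

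**Definition 3.2.** An infinite branch is *progressing* if all but finitely many of its LNSs are focused and it has infinitely many progress steps. A *non-wellfounded proof* is a derivation whose leaves are initial and whose infinite branches are progressing.

**Cyclic Proofs.** An LNS is *saturated* if it is not initial and its interior components contain no complex formula. For components $\mathcal E,\mathcal E'$ we write $\mathcal E\sqsubseteq\mathcal E'$ if $\rho(\mathcal E)\subseteq\mathcal E'$ for some map $\rho$ from parameters to parameters. Here $\rho$ leaves signs and annotations unchanged and need not respect ages. We write $\mathcal E\approx\mathcal E'$ if $\mathcal E\sqsubseteq\mathcal E'\sqsubseteq\mathcal E$. On parameter-free components, $\approx$ is equality.

**Definition 3.3.** A *cyclic proof* $(\pi,c)$ is a finite derivation $\pi$ with a map $c$ that assigns to each non-initial leaf $\mathcal F$, called a *bud*, a node $c(\mathcal F)$ strictly below it, called its *companion*. We require that:

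1. $\mathcal F$ and $c(\mathcal F)$ are saturated, and $\|c(\mathcal F)\|<\|\mathcal F\|$;
2. the path from $c(\mathcal F)$ to $\mathcal F$ consists of focused LNSs and contains a progress step;
3. $\mathrm{end}(c(\mathcal F))\sqsubseteq\mathrm{end}(\mathcal F)$.

The definition in [11] has equality in condition (3). All three conditions are decidable, so the LNSs with a cyclic proof are recursively enumerable.

**Example 3.4.** Let $J:=\forall x(P(x)\to\exists y\,\mathtt XP(y))$, let $a$ have age $0$, and put

$$\mathcal E(a):=\quad P(a),\ (\mathtt F\forall x\neg P(x))^{\mathsf f}\vdash\mathtt F\neg J.$$

Apply $\mathtt U\mathsf L$ and then $\mathtt U\mathsf R$, succinctly. Both left premises have finite proofs. On the remaining branch, decompose component $0$ succinctly, instantiating $J$ with $a$. This introduces a fresh parameter $b$ and leaves the single non-initial leaf $P(a)\vdash\bot\mathbin{/\!/}\mathcal E(b)$. It is a bud whose companion is the root, with $\rho(a)=b$.

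The *tree-depth* of a component is the least $d$ such that its parameters can be arranged as the non-root nodes of a tree of height at most $d$, with the parameters of each formula lying on one branch. A parameter-free component has tree-depth $0$.

**Definition 3.5.** A derivation has the *SRP* if every infinite branch contains infinitely many saturated LNSs. It has the *bounded SRP* if every infinite branch contains, for some $d$, infinitely many saturated LNSs whose end components have tree-depth at most $d$.

We will reach saturated LNSs by means of the following observation.

**Lemma 3.6.** *Suppose $\mathcal F(i)$ has no formula in focus. Apply succinct logical inferences at component $i$ for as long as possible, in any order and with any permitted parameters. The resulting derivation is finite, and in its non-initial leaves component $i$ has no complex formula. The focus is untouched, component $i+1$ can only grow, and all other components are unchanged.*

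*Proof.* Every such inference lowers the total number of occurrences of $\to,\forall,\mathtt X,\mathtt U$ in component $i$. The remaining claims can be read off Figure 1. ∎

### 3.1 Soundness and Completeness of Non-Wellfounded Proofs

The two results of this subsection hold for the whole language, and their proofs follow standard lines.

**Theorem 3.7 (Soundness).** *Every LNS with a non-wellfounded proof is valid.*

*Proof.* Suppose $(M,\alpha)$ falsifies the root of a proof. If the conclusion of an inference is falsified, so is one of its premises. For $\forall\mathsf L$ this uses $\alpha(a)\in D_{\mathrm{age}(a)}\subseteq D_i$. For $\forall\mathsf R$ we first reset $\alpha(a)$ to a counterexample in $D_i$. For the until-rules we use the equivalence of $A\,\mathtt U\,B$ with $B\lor(A\land\mathtt X(A\,\mathtt U\,B))$.

Follow falsified premises, choosing the left premise of $\mathtt U\mathsf L$ whenever $B$ holds at time $i$. No initial LNS is falsified, so this branch is infinite, and hence progressing. On a final segment, the focus stays on one formula $A\,\mathtt U\,B$ and moves through the components $i,i+1,\dots$. The values of its parameters are never reset on that segment. The formula holds at time $i$, so $B$ holds at some time $j\ge i$. At component $j$ we would then have chosen the left premise, a contradiction. ∎

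**Theorem 3.8 (Completeness).** *Every valid LNS has a non-wellfounded proof.*

*Proof.* By the rule $\mathsf u$, we may assume that the LNS $\mathcal G$ is unfocused. A *task* consists of an index $i$, an unfocused signed complex formula and, in the case of $\mathsf L\forall xA$, a parameter of age at most $i$. List the tasks so that each appears infinitely often. In the same way, list all pairs $(i,W)$ where $W$ is a closed until-formula.

At stage $s$, treat every non-initial leaf as follows.

- If it is focused, apply $\mathtt U\mathsf L$ to the focus. Otherwise take the next pair $(i,W)$ from the second list, counting along the current branch, and apply a preserving instance of $\mathsf f$ if $\mathsf LW$ is in component $i$.
- At each resulting non-initial leaf, carry out task $s$ by a preserving inference, provided its formula is present.

Suppose the limit derivation is not a proof. Take a branch that ends in a non-initial leaf or is infinite and not progressing. Let $H_i$ be the set of unfocused formulae that appear in component $i$ along it. Such formulae are never deleted, so no $H_i$ is initial.

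Infinitely many stages on this branch begin unfocused, since otherwise it would be progressing. Hence every $\mathsf L(A\,\mathtt U\,B)\in H_i$ is put in focus at some stage, and this focus is later lost. So there is $j\ge i$ with $\mathsf LB\in H_j$ and $\mathsf LA\in H_m$ for $i\le m<j$.

If $\mathsf R(A\,\mathtt U\,B)\in H_i$, the tasks ensure one of two things. Either $\mathsf RB\in H_m$ for all $m\ge i$, or there is $j\ge i$ with $\mathsf RA\in H_j$ and $\mathsf RB\in H_m$ for $i\le m\le j$.

Let $D_n$ consist of the parameters of age at most $n$, let $I_n(P):=\{\bar a:\mathsf LP(\bar a)\in H_n\}$, and let $\alpha$ be the identity. By induction on formulae, the $\mathsf L$-formulae of $H_n$ are true at time $n$ and its $\mathsf R$-formulae are false. The until-cases use the last two paragraphs, and the other cases use that every task is eventually carried out. Thus $\mathcal G$ is not valid. ∎

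### 3.2 A Normal Form for Hierarchical Sequents

The proofs just constructed keep every quantified formula forever, so in general they lack the SRP. For hierarchical LNSs we now show that each component can be abandoned after finitely many steps.

A *tree map* between rooted trees preserves the root and the parent relation. It is *locally onto* if it maps the children of each node onto the children of its image. A *homomorphism* of labeled trees is a tree map that preserves labels. The next lemma is a version of the finiteness result in [12].

**Lemma 3.9.** *Fix $d$ and a finite set of labels, and consider labeled trees of height at most $d$, finite or infinite.*

1. *They fall into finitely many classes such that any two trees in one class have homomorphisms into each other.*
2. *For every such tree $T$ and every finite $Y\subseteq T$, some homomorphism $T\to T$ has finite image and fixes $Y$ pointwise.*

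*Proof.* The *type* of a node is the pair consisting of its label and the set of types of its children. By downward induction on depth, there are finitely many types. If two roots have the same type, a type-preserving tree map can be defined level by level in either direction. This gives (1).

For (2), start with the root, $Y$ and the ancestors of $Y$. Going down level by level, add for each chosen node one child of each type that occurs among its children. This gives a finite subtree $T'$. Let $h$ be the identity on $T'$. For $v\notin T'$ with parent $u$, we have inductively that $h(u)\in T'$ has the type of $u$. Let $h(v)$ be a child of $h(u)$ in $T'$ with the type of $v$. ∎

Fix an unfocused hierarchical LNS $\mathcal G$ and a bound $d$ on the depths of its variables. In this subsection, "subformula" means a subformula of a sentence in $\mathcal G$.

Arrange the parameters in a tree with an additional root $\varepsilon$ of age $0$. Do this so that each node $v$ has infinitely many children of every age $\ge\mathrm{age}(v)$, and no others. We write $\hat a$ for paths in this tree as well. Let $T_n$ be the subtree of nodes of age at most $n$ and depth at most $d$.

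A formula is *$n$-regular* if it has the form $B\theta$, where $B$ is a subformula and $\theta:\mathrm{FV}(B)\cup\{\varepsilon\}\to T_n$ is a tree map. The *anchor* of $(\forall xB)\theta$ is the image under $\theta$ of the parent of $x$. The anchor is determined by the formula: it is $\varepsilon$ if $|x|=1$, and otherwise, by (H1) and (H2), it is the term directly preceding any occurrence of $x$ bound by the displayed quantifier.

If $a\in T_n$ is a child of the anchor, then $\theta[x\mapsto a]$ is again a tree map, by (H2). We call a quantifier inference *regular* if its parameter is a child of the anchor. All other inferences count as regular. A regular inference at component $n$ with an $n$-regular principal formula adds only $n$-regular formulae.

A *path formula* is a subformula $B$ whose free variables are exactly those in some $\hat x$, where $x=\varepsilon$ is allowed. A tree map $\theta$ is then determined by $a=\theta(x)$, and we write $B[a]$ for $B\theta$. The parameters of $B[a]$ are exactly those in $\hat a$. By (H3), temporal subformulae are path formulae, and so is $B$ whenever $\mathtt XB$ is a subformula. Hence whatever an inference on an $n$-regular formula adds to the next component has the form $B[a]$ with $a\in T_n$.

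**Definition 3.10.** A *Hintikka pair at $n$* is a pair $(H,K)$ of sets of signed, unannotated formulae. The formulae in $H$ are $n$-regular, those in $K$ have the form $B[a]$ with $a\in T_n$, and:

1. $H$ is not initial;
2. for each member of $H$ with main operator $\to$, $\mathtt X$ or $\mathtt U$, the corresponding rule has a premise whose additions at $i$ lie in $H$ and whose additions at $i+1$ lie in $K$;
3. if $\mathsf L\forall xA\in H$, then $\mathsf LA(a/x)\in H$ for every child $a\in T_n$ of the anchor;
4. if $\mathsf R\forall xA\in H$, then $\mathsf RA(a/x)\in H$ for some child $a\in T_n$ of the anchor.

Call a non-initial LNS $\mathcal F$ *$n$-ready* if its components before $n$ have no complex formula, $\mathcal F(n)$ consists of signed formulae $B[a]$, and $\mathcal F(i)=\mathcal G(i)$ for $i>n$. Its focus, if it has one, lies in $\mathcal F(n)$.

**Lemma 3.11.** *Let $\mathcal F$ be $n$-ready, with $n<\|\mathcal F\|$. Then $\mathcal F$ has a finite derivation by logical inferences at component $n$, beginning with $\mathtt U\mathsf L$ on the focus if there is one, such that every non-initial leaf $\mathcal F'$ is $(n+1)$-ready and has the following property.*

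*There are a Hintikka pair $(H,K)$ at $n$ and a tree map $h:T_n\to T_n$ such that:*

- *(a) $\mathcal F(n)^-\subseteq H$, and $h$ fixes the parameters of $\mathcal F(n)$;*
- *(b) $h(K)\subseteq\mathcal F'(n+1)^-$;*
- *(c) if $A\,\mathtt U\,B$ is in focus in $\mathcal F$ and $\mathcal F'$ is unfocused, then $\mathsf LB\in H$.*

*Proof.* Apply $\mathtt U\mathsf L$ to the focus, if there is one. After this step, component $n$ has no formula in focus. Continue with preserving regular logical inferences at component $n$, stopping at initial LNSs. Do so fairly: each complex formula in component $n$ is eventually principal, and each $\mathsf L\forall xA$ is eventually instantiated with every child of its anchor in $T_n$.

Call a node $\mathcal F'$ of this possibly infinite derivation *good* if it lies above the step on the focus (when there is such a step) and there are $H,K,h$ satisfying (a)–(c) for it.

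We claim that every branch not ending in an initial LNS contains a good node. Let $H$ and $K$ be the unions of components $n$ and $n+1$ along the branch, with annotations erased. By fairness, $(H,K)$ is a Hintikka pair. It satisfies $\mathcal F(n)^-\subseteq H$. It also satisfies (c), because the focus is lost only in the left premise of the first step.

Label each $a\in T_n$ with the set of signed path formulae $\mathsf SB$ such that $B$ has $|a|$ free variables and $\mathsf SB[a]\in K$. Lemma 3.9(2) gives a homomorphism $h$ with finite image that fixes the parameters of $\mathcal F(n)$. Since $h(B[a])=B[h(a)]$, the set $h(K)$ is finite and contained in $K$. Component $n+1$ only grows along the branch, so (b) holds from some node on. This proves the claim.

Cut each branch at its first good node, if it has one. By König's lemma the result is finite. Extend each non-initial leaf by Lemma 3.6 at component $n$, using regular inferences. This does not touch the focus and only enlarges component $n+1$, so (a)–(c) persist. The new non-initial leaves are $(n+1)$-ready. ∎

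**Theorem 3.12 (Normal Form).** *Every hierarchical LNS either has a non-wellfounded proof with the bounded SRP or is falsified in a model with countable domains.*

*Proof.* We may assume that the LNS is unfocused and not initial, and we take it to be $\mathcal G$. It is $0$-ready. Fix a list $U_0,U_1,\dots$ in which every closed until-formula occurs infinitely often.

*The derivation.* We proceed in rounds. Round $0$ starts at $\mathcal F_0=\mathcal G$. For $n>0$, round $n$ starts at every non-initial leaf $\mathcal F_n$ of round $n-1$ with $n<\|\mathcal F_n\|$. If $\mathcal F_n$ is unfocused, let $j$ be the number of earlier rounds on this branch that started unfocused, and apply $\mathsf f$ to $\mathsf LU_j$ if it belongs to $\mathcal F_n(n)$. In every case, then attach the derivation of Lemma 3.11. Let $\pi$ be the resulting derivation.

Each round is finite, so an infinite branch passes through all rounds. For $n\ge\|\mathcal G\|-1$, the LNS $\mathcal F_n$ on such a branch has length $n+1$ and is saturated. Its end component consists of formulae $B[a]$ with $a\in T_n$, and so has tree-depth at most $d$. Thus $\pi$ has the bounded SRP.

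Suppose $\pi$ is not a proof. Take a branch $\mathcal B$ that ends in a non-initial leaf or is infinite and not progressing. For each round $n$ on $\mathcal B$, put $\mathcal E_n:=\mathcal F_n(n)^-$, and let $H_n,K_n,h_n$ be given by Lemma 3.11. If round $n$ does not take place, put $\mathcal E_n=H_n=K_n=\emptyset$ and let $h_n$ be the identity. Then for all $n$,

$$\mathcal G(n)\subseteq\mathcal E_n\subseteq H_n,\qquad h_n(K_n)\subseteq\mathcal E_{n+1},\qquad h_n\text{ fixes the parameters of }\mathcal E_n.\tag{1}$$

*The model.* Put $D_n:=\{0,\dots,n\}\times\mathbb N$. Let $D_n^{\le d}$ be the tree of sequences over $D_n$ of length at most $d$. We choose locally onto tree maps $p_n:D_n^{\le d}\to T_n$ such that

$$p_{n+1}(u)=h_n(p_n(u))\qquad\text{for all }u\in D_n^{\le d}.\tag{2}$$

Take any locally onto $p_0$, and define $p_{n+1}$ level by level. The values prescribed by (2) form a tree map on a subtree. Every $u\in D_{n+1}^{\le d}$ of length less than $d$ has infinitely many children outside that subtree. We map these onto the countably many children of $p_{n+1}(u)$ in $T_{n+1}$.

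For $P$ of shape $(k_1,\dots,k_m)$ and $u_j\in D_n^{k_j}$, define

$$(u_1,\dots,u_m)\in I_n(P)\quad\text{iff}\quad\mathsf LP\big(\widehat{p_n(u_1)},\dots,\widehat{p_n(u_m)}\big)\in H_n.$$

This gives a model $M$. For a subformula $W$ and $\alpha:\mathrm{FV}(W)\to D_n$, define the tree map $\theta_n^\alpha$ by $\theta^\alpha_n(x):=p_n(\alpha(\hat x))$.

*Claim. If $\mathsf LW\theta_n^\alpha\in H_n$, then $M,n,\alpha\models W$. If $\mathsf RW\theta_n^\alpha\in H_n$, then $M,n,\alpha\not\models W$.*

By (1), the claim implies that $\mathcal G$ is falsified in $M$. We prove it by induction on $W$, for all $n$ and $\alpha$. The cases of atoms, $\bot$ and implication follow from the definition of $I_n$ and Definition 3.10(1)–(2).

*Case $W=\forall xB$.* Let $y$ be the parent of $x$ and let $u:=\alpha(\hat y)$. The anchor of $W\theta_n^\alpha$ is $p_n(u)$. By (H2), for every $e\in D_n$,

$$\theta_n^{\alpha[x\mapsto e]}=\theta_n^\alpha[x\mapsto p_n(ue)].$$

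As $e$ ranges over $D_n$, the node $p_n(ue)$ ranges over exactly the children of the anchor in $T_n$. Both parts now follow from Definition 3.10(3)–(4) and the induction hypothesis.

In the remaining cases the free variables of $W$ form a path $\hat x$. Put $a_m:=p_m(\alpha(\hat x))$ for $m\ge n$. By (2), $a_{m+1}=h_m(a_m)$. So by (1), for every signed path formula $\mathsf SV$ with these free variables,

$$\mathsf SV[a_m]\in K_m\quad\text{implies}\quad\mathsf SV[a_{m+1}]\in\mathcal E_{m+1}\subseteq H_{m+1}.\tag{3}$$

*Case $W=\mathtt XB$.* If $\mathsf SW[a_n]\in H_n$, then $\mathsf SB[a_n]\in K_n$. Apply (3) and the induction hypothesis at time $n+1$.

*Case $W=B\,\mathtt U\,C$ with sign $\mathsf R$.* Write $B_m:=B\theta^\alpha_m$ and $C_m:=C\theta_m^\alpha$. Repeated use of Definition 3.10(2) and (3) gives one of two outcomes. Either $\mathsf RC_m\in H_m$ for all $m\ge n$, or there is $j\ge n$ with $\mathsf RB_j\in H_j$ and $\mathsf RC_m\in H_m$ for $n\le m\le j$. In both cases the induction hypothesis shows that $W$ fails at time $n$.

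*Case $W=B\,\mathtt U\,C$ with sign $\mathsf L$.* If $\mathsf LW[a_m]\in H_m$ and $\mathsf LC_m\notin H_m$, then $\mathsf LB_m\in H_m$ and, by (3), $\mathsf LW[a_{m+1}]\in\mathcal E_{m+1}$. It therefore suffices to find $j\ge n$ with $\mathsf LC_j\in H_j$. By the induction hypothesis, the least such $j$ witnesses $W$.

Suppose there is none. Then $\mathsf LW[a_m]\in\mathcal E_m$ for all $m>n$. For these $m$, the node $a_m$ is $\varepsilon$ or a parameter of $\mathcal E_m$, so $a_{m+1}=a_m$ by (1). Hence the single formula $\mathsf LU$, where $U:=W[a_{n+1}]$, belongs to every $\mathcal E_m$ with $m>n$.

In particular all rounds take place, so $\mathcal B$ is infinite and not progressing. A round that starts and ends focused is focused throughout and contains a progress step. Therefore infinitely many rounds start unfocused. By the choice of the list, $U$ is put in focus in some round $m>n$. Let $j\ge m$ be the first round that ends unfocused. The formula in focus in round $j$ is still $U=W[a_j]$, so $\mathsf LC_j\in H_j$ by Lemma 3.11(c). This contradiction completes the proof. ∎

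## 4 Correspondence between Non-Wellfounded and Cyclic Proofs

We first give the two proof transformations. Neither assumes that the LNSs involved are hierarchical.

### 4.1 From Non-Wellfounded Proofs to Cyclic Proofs

End components may grow without bound along a branch. A bound on tree-depth nevertheless forces them to repeat up to $\approx$.

**Lemma 4.1.** *Fix an LNS $\mathcal G$ and $d\in\mathbb N$. The components of tree-depth at most $d$ that occur in derivations of $\mathcal G$ fall into finitely many $\approx$-classes.*

*Proof.* Let $\mathcal E$ be such a component, and choose a tree witnessing its tree-depth. The *template* of a signed, annotated formula of $\mathcal E$ is obtained by replacing each parameter by its depth in that tree. Every formula in a derivation of $\mathcal G$ is a substitution instance of one of finitely many subformulae of $\mathcal G$, so only finitely many templates can arise.

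Label each node with the set of templates of those formulae whose deepest parameter it is. Parameter-free formulae go to the root. A formula is recovered from its template and its node by replacing each number with the ancestor of that depth. Hence a homomorphism from the labeled tree of $\mathcal E$ to that of $\mathcal E'$ witnesses $\mathcal E\sqsubseteq\mathcal E'$. Now apply Lemma 3.9(1). ∎

**Theorem 4.2 (Cycle Recognition).** *Every non-wellfounded proof with the bounded SRP has a finite initial subtree that is a cyclic proof in which $\mathrm{end}(c(\mathcal F))\approx\mathrm{end}(\mathcal F)$ for each bud $\mathcal F$.*

*Proof.* Consider an infinite branch, and pass to a final segment on which every LNS is focused. By Lemma 4.1, this segment contains infinitely many saturated LNSs whose end components lie in one $\approx$-class. Choose two of them, $\mathcal C$ below $\mathcal F$, with a progress step between them. The focus of $\mathcal C$ lies in its end component, and a progress step moves it forward. Hence $\|\mathcal C\|<\|\mathcal F\|$, and $\mathcal C$ is a companion for $\mathcal F$ of the required kind.

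Cut every branch at its first node that has such a companion, if there is one. The remaining tree has no infinite branch, so it is finite by König's lemma. Each of its leaves is initial or has a companion. ∎

Together with Theorem 3.12, this gives the following.

**Corollary 4.3 (Completeness of Cyclic Proofs).** *Every hierarchical LNS either has a cyclic proof or is falsified in a model with countable domains.*

### 4.2 From Cyclic Proofs to Non-Wellfounded Proofs

To unravel a cycle, we replay above the bud the inferences made above its companion. As in [11], they must be shifted to later components. In addition, we must rename parameters in a way that respects ages, and deal with the surplus formulae of the bud. Fix a cyclic proof $(\pi,c)$.

**Definition 4.4.** An LNS $\mathcal F'$ *matches* a node $\mathcal F$ of $\pi$ if there are $m<\|\mathcal F\|$, $k\ge0$ and a map $\sigma$ from parameters to parameters such that:

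- **(M1)** the components of $\mathcal F$ before $m$ are not initial and contain no complex formula;
- **(M2)** $\|\mathcal F'\|=\|\mathcal F\|+k$, and $\sigma(\mathcal F(i))\subseteq\mathcal F'(i+k)$ for all $i\ge m$;
- **(M3)** if $\mathcal F$ is unfocused, then so is $\mathcal F'$;
- **(M4)** $\mathrm{age}(\sigma(a))\le\max(\mathrm{age}(a),m)+k$ for all parameters $a$.

It follows that $\mathcal F'$ is focused iff $\mathcal F$ is, and that $\mathcal F'$ is initial if $\mathcal F$ is.

**Lemma 4.5 (Shifting with Substitution).** *Let $\mathcal F'$ be a non-initial LNS that matches $\mathcal F$.*

1. *If $\mathcal F$ is the conclusion of an inference in $\pi$, then $\mathcal F'$ is the conclusion of an instance of the same rule whose premises match the corresponding premises in $\pi$. Progress steps correspond to progress steps.*
2. *If $\mathcal F$ is a bud, then $\mathcal F'$ has a finite derivation consisting of focused LNSs, whose non-initial leaves are saturated and match $c(\mathcal F)$.*

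*Proof.* (1) By (M1), the principal formula lies in a component $i\ge m$. Apply the same rule to its $\sigma$-image in component $i+k$ of $\mathcal F'$. Use a preserving instance unless that formula is in focus. Three rules have side conditions.

- For $\forall\mathsf L$ with parameter $a$, use $\sigma(a)$. Its age is at most $i+k$ by (M4).
- For $\forall\mathsf R$ with parameter $a$, use a fresh $b$ of age $i+k$, and redefine $\sigma(a):=b$. This keeps (M2) because $a$ does not occur in $\mathcal F$, and it keeps (M4) because $a$ has age $i$.
- For $\mathsf f$, the LNS $\mathcal F'$ is unfocused by (M3).

The new additions are the $\sigma$-images of the old ones, and a component is created on one side iff it is created on the other. The only formula that can be deleted from $\mathcal F'$ is its focus. This happens exactly when its unique preimage, the focus of $\mathcal F$, is deleted. So (M1)–(M4) hold for the premises, with the same $m$ and $k$.

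(2) A bud is focused and saturated. Hence its focus lies in its end component, and by (M2) the same is true of $\mathcal F'$. Apply Lemma 3.6 to the interior components of $\mathcal F'$ from left to right. The focus is untouched. Every non-initial leaf $\mathcal F''$ is saturated, has the same length as $\mathcal F'$, and satisfies $\mathrm{end}(\mathcal F')\subseteq\mathrm{end}(\mathcal F'')$.

Let $\mathcal C:=c(\mathcal F)$, and choose $\rho$ with $\rho(\mathrm{end}(\mathcal C))\subseteq\mathrm{end}(\mathcal F)$. Put $m':=\|\mathcal C\|-1$ and $k':=\|\mathcal F''\|-\|\mathcal C\|$. Let $\sigma'$ agree with $\sigma\circ\rho$ on the parameters of $\mathrm{end}(\mathcal C)$, and let it send all other parameters to a fixed parameter of age $0$.

Then (M1) holds because $\mathcal C$ is saturated, (M2) holds by composing the inclusions, and (M3) holds because $\mathcal C$ is focused. Each $\sigma'(a)$ has age $0$ or occurs in $\mathrm{end}(\mathcal F'')$. Its age is therefore at most $\|\mathcal F''\|-1=m'+k'$, which gives (M4). ∎

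A *looping path* is an infinite sequence of nodes of $\pi$ in which each inner node is followed by one of its children and each bud by its companion.

**Lemma 4.6.** *A looping path visits buds infinitely often, makes infinitely many progress steps, and from some point on contains only focused LNSs.*

*Proof.* Since $\pi$ is finite, some bud $\mathcal F$ is visited infinitely often. Let $w$ be the upper node of a progress step between $c(\mathcal F)$ and $\mathcal F$. The subtree rooted at $w$ contains $\mathcal F$ but not $c(\mathcal F)$, so the path enters it infinitely often. A jump to a companion goes to an ancestor, and so cannot enter a subtree from outside. Every entry therefore uses the progress step.

From some point on, the path contains only nodes that it visits infinitely often. Let $v$ be such a node. If $v$ is a bud, it is focused. Otherwise the path moves from $v$ into the set of nodes strictly above $v$, and it must leave this set to return to $v$. It can leave only by jumping from a bud above $v$ to a companion at or below $v$. Then $v$ is focused by Definition 3.3(2). ∎

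**Theorem 4.7 (Unraveling).** *Every cyclic proof can be unraveled into a non-wellfounded proof of the same LNS that has the SRP.*

*Proof.* The root of $\pi$ matches itself, with $m=k=0$ and $\sigma$ the identity. Starting from it, repeatedly extend every non-initial leaf by Lemma 4.5, recording which node of $\pi$ each new leaf matches. This is always possible, since a non-initial LNS can match only an inner node or a bud. Companions are inner nodes, so each use of part (2) is followed by a use of part (1), which adds an inference. The limit is therefore a derivation whose leaves are all initial.

Along an infinite branch, the recorded nodes form a looping path. By Lemmas 4.5 and 4.6, the branch is eventually focused and makes infinitely many progress steps. It also contains a saturated LNS for each visit to a bud. ∎

**Corollary 4.8 (Soundness of Cyclic Proofs).** *Every LNS with a cyclic proof is valid.*

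This follows from Theorems 3.7 and 4.7. Theorems 4.2 and 4.7 are parts (1) and (2) of Theorem 1.1. Together with Theorems 3.7 and 3.12, they give part (3).

### 4.3 Constant Domains

Let $\mathcal G$ be a hierarchical LNS whose variables have depth at most $d$, and fix a path of variables $z_1,\dots,z_d$. For each path formula of $\mathcal G$ with $k$ free variables, choose an automorphism of the variable tree that takes these variables to $z_1,\dots,z_k$, and rename the formula accordingly. Let $\Theta_k$ be the finite set of formulae so obtained.

Put $\mathrm{Tp}_{d+1}:=\emptyset$. For $k=d,\dots,0$, let $\mathrm{Tp}_k$ consist of the conjunctions obtained by choosing, for each member of

$$\Theta_k\cup\{\exists z_{k+1}\tau:\tau\in\mathrm{Tp}_{k+1}\},$$

either that formula or its negation. Let $\mathcal G^{\mathrm{cd}}$ result from adding to the first antecedent of $\mathcal G$ the Barcan formulae

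$$\mathtt G\,\forall z_1\cdots\forall z_k\,(\mathtt X\exists z_{k+1}\tau\to\exists z_{k+1}\mathtt X\tau)\qquad(0\le k<d,\ \tau\in\mathrm{Tp}_{k+1}).\tag{4}$$

These are hierarchical sentences. Hence $\mathcal G^{\mathrm{cd}}$ is a hierarchical LNS, and it is computable from $\mathcal G$.

**Theorem 4.9.** *A hierarchical LNS $\mathcal G$ is valid over constant domains iff $\mathcal G^{\mathrm{cd}}$ has a cyclic proof. In particular, hierarchical validity over constant domains is recursively enumerable.*

*Proof.* The sentences (4) hold in every constant-domain model, so the direction from right to left follows from Corollary 4.8.

Suppose $\mathcal G^{\mathrm{cd}}$ has no cyclic proof. By Corollary 4.3 it is falsified in a model $M$ with countable domains. Replace each $D_n$ by $D_n\times\mathbb N$, with predicates ignoring the second coordinate. Since there is no equality, truth is unaffected. So we may assume that each element of $D_n$ has infinitely many indistinguishable copies in $D_n$. For $u\in D_n^k$, let $\mathrm{tp}_n(u)$ be the unique member of $\mathrm{Tp}_k$ true of $u$ at time $n$.

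*Retractions.* We construct locally onto tree maps $r_n:D_{n+1}^{\le d}\to D_n^{\le d}$ that are the identity on $D_n^{\le d}$ and satisfy

$$\mathrm{tp}_{n+1}(r_n(u))=\mathrm{tp}_{n+1}(u).\tag{5}$$

Suppose $v=r_n(u)$ is defined and $u$ has length less than $d$. Then

$$\{\mathrm{tp}_{n+1}(ue):e\in D_{n+1}\}=\{\mathrm{tp}_{n+1}(ve):e\in D_{n+1}\}=\{\mathrm{tp}_{n+1}(ve):e\in D_n\}.$$

The first equality follows from (5) and the definition of types. The second follows from (4) at time $n$, applied to $v$.

If $u\in D_n^{\le d}$, then $v=u$. In this case fix the children $ue$ with $e\in D_n$, and send every other child to one of these with the same type at time $n+1$. If $u\notin D_n^{\le d}$, treat each type in the displayed set separately. The children of $u$ of that type form an infinite set, and we map them onto the countably many children $ve$ of that type with $e\in D_n$. This defines $r_n$.

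*A constant-domain model.* Let $D:=\bigcup_nD_n$. For $u\in D^{\le d}$, put $q_n(u):=r_n(r_{n+1}(\cdots r_m(u)))$, where $m\ge n$ is such that $u\in D_{m+1}^{\le d}$. The value does not depend on $m$. The tree map $q_n:D^{\le d}\to D_n^{\le d}$ is locally onto, is the identity on $D_n^{\le d}$, and satisfies $q_n=r_n\circ q_{n+1}$.

Let $M^*$ have constant domain $D$. Splitting argument lists according to the shape of $P$, put

$$(u_1,\dots,u_l)\in I_n^*(P)\quad\text{iff}\quad(q_n(u_1),\dots,q_n(u_l))\in I_n(P).$$

For a subformula $W$ of $\mathcal G$ and $\alpha:\mathrm{FV}(W)\to D$, let $\alpha_n$ be the assignment with $\alpha_n(\hat x)=q_n(\alpha(\hat x))$ for all $x\in\mathrm{FV}(W)$. It exists because $q_n$ is a tree map. If $W$ is a path formula, then (5) gives

$$M,n+1,\alpha_n\models W\quad\text{iff}\quad M,n+1,\alpha_{n+1}\models W.\tag{6}$$

We show by induction on $W$ that $M^*,n,\alpha\models W$ iff $M,n,\alpha_n\models W$. Atoms and Boolean connectives are immediate.

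*Case $W=\forall xB$.* By (H2), $(\alpha[x\mapsto e])_n=\alpha_n[x\mapsto e']$ for some $e'\in D_n$. Since $q_n$ is locally onto, every $e'\in D_n$ arises from some $e\in D$. Now use the induction hypothesis.

*Case $W=\mathtt XB$.* Combine the induction hypothesis at time $n+1$ with (6) for $B$.

*Case $W=B\,\mathtt U\,C$.* Choose $m$ such that $\alpha$ takes its values in $D_m$. For all $n\ge m$ we have $\alpha_n=\alpha$, so the equivalence at these times follows from the induction hypothesis. It passes from $n+1$ down to $n$ by the unfolding $C\lor(B\land\mathtt XW)$, the induction hypothesis for $B$ and $C$, and (6) for $W$.

Thus the sentences of $\mathcal G$ have the same truth values in $M^*$ as in $M$ at all times, and $\mathcal G$ is falsified in $M^*$. ∎

### 4.4 Limits of the Correspondence

We finish by showing that none of the three conditions in Definition 2.2 can be omitted.

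**Theorem 4.10.** *Choose any two of (H1), (H2), (H3). The valid sentences satisfying these two conditions are not recursively enumerable, over expanding or over constant domains. Consequently, for every proof system that is sound over expanding domains and has a recursively enumerable set of theorems, some such sentence has a non-wellfounded proof but no proof in that system. This applies in particular to cyclic proofs.*

*Proof.* By Trakhtenbrot's theorem [14], the relational first-order sentences $\psi$ with equality that have no finite model are not recursively enumerable. Let $\psi^E$ result from replacing equality by a new predicate $E$ and conjoining the axioms that make $E$ a congruence. We write $\psi^E$ with variables of depth $1$ and shapes $(1,\dots,1)$. Then $\psi$ has a finite model iff $\psi^E$ has a model with finitely many $E$-classes.

Take a new nullary predicate $s$, a new unary predicate $N$, and a variable $x$ of depth $1$. Define

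$$\varphi:=\psi^E\land\mathtt Fs\land\forall x\,(\neg s\,\mathtt U\,N(x))\land\forall x\forall y\,\big(\mathtt F(N(x)\land N(y))\to E(x,y)\big).$$

If $y$ has depth $1$, then $\varphi$ satisfies (H1) and (H2). If $y$ is a child of $x$, then $\varphi$ satisfies (H2) and (H3).

Suppose $\varphi$ holds at time $0$, and let $t$ be the first time at which $s$ holds. Every element of $D_0$ satisfies $N$ at some time $j\le t$, and two elements with the same $j$ are $E$-related at time $0$. So $(D_0,I_0)$ is a model of $\psi^E$ with at most $t+1$ classes.

Conversely, let $\psi$ have a model with domain $\{0,\dots,t\}$. Use this structure at every time, with $E$ the identity. Let $s$ hold only at time $t$. Let $N$ be $\{n\}$ at time $n\le t$ and empty afterwards. This is a constant-domain model of $\varphi$.

For the remaining pair of conditions, let $y$ be a child of $x$, let $x'\ne x$ have depth $1$, and let $S$ be a new predicate of shape $(2)$. Let $\varphi'$ be the conjunction of $\psi^E\land\mathtt Fs$ with

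$$\forall x\exists y\,\Big(\neg s\ \mathtt U\ \big(N(x)\land\forall x(N(x)\to S(x,y))\big)\Big)$$

and

$$\forall x'\forall y\,\Big(\exists x\big(\mathtt FS(x,y)\land E(x,x')\big)\to\forall x\big(\mathtt FS(x,y)\to E(x,x')\big)\Big).$$

This sentence satisfies (H1) and (H3). Suppose it holds at time $0$, and let $t$ be as before. For each $e\in D_0$ there are $g_e\in D_0$ and $j_e\le t$ such that, at time $j_e$, we have $N(e)$, and $S(e',g_e)$ for every $e'$ with $N(e')$. If $j_e=j_{e'}$, then $\mathtt FS(e,g_e)$ and $\mathtt FS(e',g_e)$ hold at time $0$. The last conjunct, with $x'\mapsto e$ and $y\mapsto g_e$, then gives $E(e',e)$. Again there are at most $t+1$ classes. Conversely, extend the finite model above by letting $S$ be $\{(n,n)\}$ at time $n\le t$ and empty afterwards. Then $\mathtt FS$ defines equality at time $0$, and $\varphi'$ holds.

So under either semantics, each of $\neg\varphi$ and $\neg\varphi'$ is valid iff $\psi$ has no finite model. This proves the first assertion. The second follows from it and Theorem 3.8, since (H1)–(H3) are decidable conditions. ∎

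## 5 Concluding Remarks

Three questions remain open. First, our treatment of constant domains adds Barcan formulae, so the resulting proofs are not confined to subformulae of the original sequent. A cyclic calculus with the subformula property for that semantics would probably need cycles that keep interior components active. Second, Theorem 3.12 replaces an arbitrary proof by one in normal form through a semantic argument. It would be interesting to reach the bounded SRP by permuting inferences instead. Third, Theorem 4.10 does not say that the hierarchical fragment is maximal. Since Theorems 4.2 and 4.7 hold for the whole language, any other class whose valid sequents have proofs with the bounded SRP inherits the correspondence.

## References

[1] J. Brotherston. *Sequent Calculus Proof Systems for Inductive Definitions.* PhD thesis, University of Edinburgh, 2006.

[2] N. Decker and D. Thoma. On freeze LTL with ordered attributes. *FoSSaCS*, 2016. arXiv:1504.06355.

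[3] A. Degtyarev, M. Fisher and B. Konev. Monodic temporal resolution. *ACM Transactions on Computational Logic* 7(1), 2006.

[4] M. Fitting. *Proof Methods for Modal and Intuitionistic Logics.* Reidel, 1983.

[5] D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications.* Elsevier, 2003.

[6] A. Herzig. A new decidable fragment of first order logic. *Abstracts of the Third Logical Biennial Summer School and Conference in Honour of S. C. Kleene*, Varna, 1990.

[7] I. Hodkinson, F. Wolter and M. Zakharyaschev. Decidable fragments of first-order temporal logics. *Annals of Pure and Applied Logic* 106:85–134, 2000.

[8] R. Kontchakov, C. Lutz, F. Wolter and M. Zakharyaschev. Temporalising tableaux. *Studia Logica* 76, 2004.

[9] B. Lellmann. Linear nested sequents, 2-sequents and hypersequents. *TABLEAUX*, 2015.

[10] T. S. Lyon. Unraveling loops, recognizing cycles: cyclic nested sequents for (intuitionistic) Grzegorczyk logic. arXiv:2612.11111, 2026.

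[11] T. S. Lyon and L. Zenger. Non-wellfounded and cyclic proofs for LTL: a syntactic correspondence with linear nested sequents. *GandALF*, 2026. arXiv:2610.18798; full version arXiv:2606.03413.

[12] J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *European Journal of Combinatorics* 27, 2006.

[13] R. Pliuškevičius. Invertible infinitary calculus without loop rules for a restricted FTL. *Zapiski Nauchnykh Seminarov POMI* 293:149–180, 2002.

[14] B. A. Trakhtenbrot. The impossibility of an algorithm for the decision problem on finite classes. *Doklady Akademii Nauk SSSR* 70, 1950.

[15] F. Wolter and M. Zakharyaschev. Axiomatizing the monodic fragment of first-order temporal logic. *Annals of Pure and Applied Logic* 118, 2002.
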